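# Off-Parameter Likelihood Surfaces for Partially Observed Markov Process Models: A Sharp Radius of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle filter run at one parameter value can be reweighted to give a smooth estimate of the log-likelihood at all others. The MOP-$\alpha$ filter of Tan et al. does this using only a simulator of the latent process, and it discounts its weights by a factor $\alpha$. Its error on long series has been studied only through its derivative at the baseline parameter. We determine the whole surface. With $J$ particles, it converges to the true log-likelihood on an explicit region governed by $(1-\alpha)\log J$. Outside that region, it converges to a Rényi lower bound whose order we identify. The undiscounted filter, which is consistent for a series of fixed length, converges on long series to the surrogate function of the EM algorithm. A suitably discounted filter recovers the log-likelihood per observation over the whole parameter space, even if $J$ grows arbitrarily slowly. Near the baseline, the region of validity is an ellipsoid of radius $2[(1-\alpha)\log\{J(1-\alpha)\}]^{1/2}$ in the missing-information norm. Its boundary is reached when the effective sample size falls to about $1/(1-\alpha)$.

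## 1 Introduction

Likelihood-based inference for a partially observed Markov process (POMP) model usually relies on a particle filter. Resampling makes the resulting estimate discontinuous in the parameter, which obstructs numerical maximization. One remedy is to smooth the resampling step (Malik and Pitt, 2011; Corenflos et al., 2021). Another is to resample at a baseline parameter $\phi$ and to reach other parameters $\theta$ by importance weighting. This is the sequential counterpart of Monte Carlo maximum likelihood (Geyer and Thompson, 1992).

Le Gland (2007) proved central limit theorems for reweighted filters on a series of fixed length $N$. Svensson et al. (2018) proposed maximizing the reweighted surface. They argued heuristically that it is biased downward far from $\phi$, which would stabilize their algorithm, and left a full finite-particle analysis open.

Tan et al. (2024) introduced the *Measurement Off-Parameter* filter, MOP-$\alpha$. It is plug-and-play, meaning that it never evaluates transition densities, and it raises its weights to a power $\alpha\in[0,1]$ at every step. A related discount for score estimation appears in Nemeth et al. (2016). Tan et al. prove that, for fixed $N$, the choice $\alpha=1$ is consistent at $\theta\ne\phi$, and they note that $\alpha<1$ is not. Their quantitative bounds concern derivatives at $\theta=\phi$. Yet their Figure 1A suggests that discounting improves the surface away from $\phi$. We ask how far from the baseline the MOP-$\alpha$ surface is correct, and what it estimates beyond that point.

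Theorem 1 answers both questions on long series, for the after-resampling estimate used in the error bounds of Tan et al. There is a sharp boundary, and beyond it the surface follows an explicit lower bound on the log-likelihood. The conclusion for fixed $N$ is reversed: discounting is necessary for consistency, and a suitable amount is sufficient. Theorem 2 gives the boundary near $\phi$, with its exact constant. Two corollaries give a diagnostic for the boundary and an ascent guarantee for the maximizer of the surface.

The closest sharp results concern independent samples. Chatterjee and Diaconis (2018) show that importance sampling needs about $e^{\mathrm{KL}}$ draws, where KL is the Kullback–Leibler divergence of the target from the proposal. Below that threshold, sums of weights freeze as in the random energy model (Derrida, 1981; Ben Arous et al., 2005). Bickel et al. (2008) study the related collapse of one filtering step in high dimension. Our samples are the dependent lineages of a filter that may run for an arbitrarily long time. Theorem 3 shows that weights with memory $H$ behave like $J/H$ independent draws, so that the threshold becomes $J\approx He^{\mathrm{KL}}$ on the logarithmic scale.

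## 2 Problem Setup

Let the seeds $\omega_1,\omega_2,\dots$ be independent and identically distributed, and write $P$ for integration over them. A time-homogeneous simulator gives $X_n^\theta=\mathtt{process}(X_{n-1}^\theta,\omega_n;\theta)$, with $X_0^\theta$ generated from a separate component of $\omega_1$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^d$. For observations $y_{1:N}$, put
$$
\gamma_n^\theta=\log f_{Y|X}(y_n\mid X_n^\theta;\theta),\qquad
\ell(\theta)=\log P\Big(\exp\sum_{n\le N}\gamma_n^\theta\Big).
$$
We assume that $\gamma_n^\theta$ is bounded and smooth, that it forgets old seeds geometrically, and that the observations are stationary and ergodic. These conditions are stated as (B1)–(B3) in Section 6. The model need not be correctly specified.

Fix $\phi\in\Theta$, and write
$$
\delta=\|\theta-\phi\|,\qquad u_n=\gamma_n^\theta-\gamma_n^\phi,\qquad U_n=\sum_{s\le n}\alpha^{n-s}u_s .
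$$
Let $\rho_n$ be the law of $\omega_{1:n}$ given $y_{1:n}$ under $\phi$. Run a bootstrap filter at $\phi$ with $J$ particles and multinomial resampling. Let $\rho_n^J$ be the empirical measure of the ancestral seed sequences after the $n$th resampling. The MOP-$\alpha$ weight $w_{n,j}$ is the value of $e^{U_n}$ on the $j$th sequence. Define
$$
\hat\Lambda_n(t)=\log\rho_n^J(e^{tU_n}),\qquad \Lambda_n(t)=\log\rho_n(e^{tU_n}),
$$
with $\hat\Lambda_0=\Lambda_0=0$. The after-resampling MOP-$\alpha$ estimate is $\hat\ell^\alpha(\theta)=\hat\ell(\phi)+\hat\Delta(\theta)$, where $\hat\ell(\phi)$ is the usual particle estimate and
$$
\hat\Delta(\theta)=\sum_{n=1}^N\{\hat\Lambda_n(1)-\hat\Lambda_{n-1}(\alpha)\}
=\sum_{n<N}\{\hat\Lambda_n(1)-\hat\Lambda_n(\alpha)\}+\hat\Lambda_N(1). \tag{1}
$$
Its target is $\Delta(\theta)=\ell(\theta)-\ell(\phi)$. Throughout, we write
$$
H=\min\{N,(1-\alpha)^{-1}\},\qquad L=\log(J/H).
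$$

## 3 The Off-Parameter Likelihood Surface

### 3.1 Discounted Weights and a Sharp Threshold

Lemma S2 shows that the limit
$$
\psi_\theta(t)=\lim_{N\to\infty}\frac1N\log\rho_N\Big(\exp\Big\{t\sum_{n\le N}u_n\Big\}\Big)
$$
exists and is deterministic, convex and twice continuously differentiable in $t$. The ratio $\psi_\theta(t)/t$ is nondecreasing. At $t=1$, it is the limit of $\Delta(\theta)/N$. At $t=0$, where we define it as $\psi_\theta'(0)$, it is the EM surrogate with the seeds as missing data. In between, it is the Rényi bound of order $1-t$ (Li and Turner, 2016). Put
$$
F_\theta(t)=\int_0^t\frac{\psi_\theta(\tau)}{\tau}\,d\tau,\qquad
\mathcal K_\theta(t)=\psi_\theta(t)-F_\theta(t).
$$
For $\lambda\in[0,\infty]$, define
$$
t^*=\max\{t\in[0,1]:\mathcal K_\theta(t)\le\lambda\},\qquad
\mathcal R_\lambda(\theta)=\frac{\psi_\theta(t^*)}{t^*}.
$$

**Theorem 1 (Limit of the MOP-$\alpha$ Surface).** *Assume (B1)–(B3). Let $J\to\infty$, $N/\log J\to\infty$ and $\alpha\to1$, with $\alpha=1$ permitted. If $(1-\alpha)\log J\to\lambda\in[0,\infty]$, then*
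$$
\mathbb E\sup_{\theta\in\Theta}\big|\hat\Delta(\theta)/N-\mathcal R_\lambda(\theta)\big|\to0 .
$$
*Moreover, $\psi_\theta'(0)=\mathcal R_0(\theta)\le\mathcal R_\lambda(\theta)\le\psi_\theta(1)$. The last inequality is an equality if and only if $\mathcal K_\theta(1)\le\lambda$.*

All proofs are in the supporting materials. The theorem places no upper bound on $N$. Taking $1-\alpha=(\log J)^{-1/2}$ therefore gives a uniformly consistent surface however slowly $J$ grows with $N$. Taking $\alpha=1$ gives the EM surrogate whenever $J$ is subexponential in $N$.

Heuristically, the discount tempers the ratio at lag $r$ to the power $\alpha^r$, as in path sampling (Gelman and Meng, 1998). Hence $\Lambda_n(t)\approx\sum_r\psi_\theta(t\alpha^r)\approx HF_\theta(t)$. With infinitely many particles, a typical term of (1) is close to $F_\theta'(1)=\psi_\theta(1)$, which is the correct value. However, the weights $e^{tU_n}$ change the measure by a divergence of about $H\mathcal K_\theta(t)$. The particles can follow this change only up to $t^*$, and the slope of $\hat\Lambda_n/H$ then stays at $F_\theta'(t^*)$.

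### 3.2 The Radius of Validity

When $H$ is much larger than $\log J$, the region of validity shrinks toward $\phi$. Its shape is then set by the missing information (Louis, 1982) in the seeds. Write
$$
M=\lim_{N\to\infty}\frac1N\mathrm{Var}_{\rho_N}\Big(\sum_{n\le N}\nabla_\theta\gamma_n^\theta\big|_{\theta=\phi}\Big),
\qquad \sigma^2=(\theta-\phi)^{\mathsf T}M(\theta-\phi).
$$

**Theorem 2 (Sharp Radius).** *Assume (B1)–(B3). Let $J\to\infty$, with $H\le J^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Let $\delta\to0$ with $H\delta^2\to\infty$. The following hold, with remainders measured in expected absolute value.*

*(a) If $N(1-\alpha)\to\infty$, then*
$$
\hat\Delta(\theta)=\Delta(\theta)-\frac N2\,\sigma(\sigma-r_\alpha)_++o(N\delta^2),
\qquad r_\alpha=2\sqrt{(1-\alpha)\log\{J(1-\alpha)\}} .
$$

*(b) If $\alpha=1$, then*
$$
\hat\Delta(\theta)=\Delta(\theta)-\frac N2(\sigma-r_1)_+^2+o(N\delta^2),
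\qquad r_1=\sqrt{2N^{-1}\log(J/N)} .
$$

Since $L\to\infty$, the condition $H\delta^2\to\infty$ excludes only a ball much smaller than these radii. Near a nondegenerate maximum, $\Delta(\theta)$ is itself of order $N\delta^2$, so the shortfall outside the ellipsoid is a leading-order error. The discounted radius does not depend on $N$.

The boundary can be seen in the effective sample size, $\mathrm{ESS}_n=(\sum_jw_{n,j})^2/\sum_jw_{n,j}^2$.

**Corollary 1 (Effective Sample Size).** *In Theorem 2(a), suppose that $M$ is positive definite, $\sigma/r_\alpha\to x<\infty$, and $n/H\to\infty$. Then, in probability,*
$$
\frac{\log(\mathrm{ESS}_n/H)}{\log(J/H)}\to
\begin{cases}1-2x^2,&x\le1/2,\\ 2(1-x)_+^2,&x\ge1/2.\end{cases}
$$

On the logarithmic scale, the effective sample size falls from $J$ to $H$ as $\theta$ moves to the boundary, and it stays at $H$ beyond it. A surface can therefore be wrong at leading order while its effective sample size tends to infinity. The relevant comparison is with $1/(1-\alpha)$.

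## 4 From Surfaces to Maximum Likelihood Estimation

Once the seeds and ancestor indices are stored, $\hat\ell^\alpha$ is a smooth deterministic function. Each evaluation costs $O(NJ)$ operations. Let $\hat\theta$ be a measurable maximizer over $\Theta$.

**Corollary 2 (Ascent Guarantee).** *In the setting of Theorem 1, there is $c>0$, not depending on $\phi$ or $\lambda$, such that*
$$
\ell(\hat\theta)\ge\max\{\ell(\theta):\theta\in\Theta,\ \|\theta-\phi\|^2\le c\lambda\}-o_{\mathbb P}(N).
$$
*If $\lambda\ge\sup_\theta\mathcal K_\theta(1)$ and $\psi_\theta(1)$ has a unique maximizer, then $\hat\theta$ converges to it in probability.*

Thus, to leading order, unconstrained maximization of the surface never decreases the likelihood. It does at least as well as exact maximization over a ball around $\phi$, and this requires no concavity. Theorem 1 and Corollary 2 make precise, for MOP-$\alpha$, the stabilizing effect anticipated by Svensson et al. (2018, Section 5.3).

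## 5 Application to a Neutral Model

Tan et al. check their variance bounds on a model with independent uniform states on $[0,1]$ and
$$
\Pr(Y_n=1\mid X_n=x)=\tfrac12+\tfrac\theta4(2x-1).
$$
Take $y_n=1$, $\phi=0$ and $\Theta=[-1,1]$. Then $M=1/12$ and
$$
\psi_\theta(t)=\log\frac{(1+\theta/2)^{t+1}-(1-\theta/2)^{t+1}}{\theta(t+1)} .
$$
The likelihood is constant. On long series, MOP-1 nevertheless has a peak at the baseline, since $\psi_\theta'(0)=-\theta^2/24+O(\theta^4)$. In the setting of Theorem 2(a), MOP-$\alpha$ is flat to leading order for $|\theta|\le\theta_c=\sqrt{48L/H}$. Beyond this point it follows $-N|\theta|(|\theta|-\theta_c)/24$.

To indicate the scales, take $J=5000$ and $\alpha=0.97$, the settings used by Tan et al., with $N=600$. The formulas give $r_\alpha\approx0.78$ and $r_1\approx0.08$. These are evaluations of asymptotic formulas and carry no finite-sample guarantee.

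## 6 Theoretical Analysis of the MOP-$\alpha$ Weights

For $m\le n$, let $\gamma_{m,n}^\theta$ be the log measurement density at time $n$ when the simulator is initialized afresh from $\omega_m$ and driven by $\omega_{m:n}$. We call this a *restart* at $m$. In particular, $\gamma_n^\theta=\gamma_{1,n}^\theta$. The bounds below are uniform in times, seeds, observations, and $\theta$ in an open neighborhood of $\Theta$.

**(B1) Bounded Measurement Model.** The function $\gamma_{m,n}^\theta$ and its first two derivatives in $\theta$ are bounded.

**(B2) Forgetting Simulator.** For some $\kappa_0\in(0,1)$, we have $|\gamma_{m',n}^\theta-\gamma_{m,n}^\theta|\le C\kappa_0^{n-m}$ whenever $m'\le m\le n$.

**(B3) Ergodic Observations.** The observations are stationary, ergodic, and independent of the random numbers used by the filter.

Condition (B1) corresponds to Assumption (A3) of Tan et al., imposed throughout $\Theta$. Condition (B2) follows in the same way from their (A6) when the state space is bounded and convex. We need no bounds on the transition density. For example, the conditions hold for a stable autoregression with bounded innovations and ergodic binary observations modeled through a logistic link.

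For a smooth convex function $\Lambda$ with $\Lambda(0)=0$, and for $L\ge0$, put
$$
K(\tau)=\tau\Lambda'(\tau)-\Lambda(\tau),\qquad
\Lambda^{[L]}(t)=\inf_{0<\tau\le t}\frac t\tau\{\Lambda(\tau)+L\}-L .
$$
The derivative of $\{\Lambda(\tau)+L\}/\tau$ is $\{K(\tau)-L\}/\tau^2$, and $K$ is nondecreasing. Hence $\Lambda^{[L]}$ agrees with $\Lambda$ while $K\le L$, and it continues along the tangent line afterward.

**Theorem 3 (Freezing on the Particle Genealogy).** *Assume (B1) and (B2), and fix the observations. Let $J\to\infty$, with $H\le J^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and $S=H\delta^2\to\infty$. For each $t\in(0,2]$,*
$$
\mathbb E\big|\hat\Lambda_n(t)-\Lambda_n^{[L]}(t)\big|=o(S),
$$
*uniformly in $n\le N$ and in the observations.*

We outline the argument here. For the lower bound, a set of recent histories with posterior probability much larger than $H/J$ is represented in about the right proportion. For the upper bound, only about $J/b$ particles have descendants $b$ steps later. We take $b$ slightly smaller than $H$ and group the weights by these ancestors. We then apply the fractional moment method of Kahane and Peyrière (1976). The two bounds meet at $L=\log(J/H)$.

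Substituting Theorem 3 directly into (1) would lose a factor of $H$. We avoid this loss because the terms of (1) are difference quotients of convex functions, multiplied by $1-\alpha$.

## 7 Discussion

Tan et al. introduced the discount to control the variance of a gradient. Our results show that it also sets the region on which the filter estimates the likelihood. Since $\alpha$ does not affect resampling, it can be chosen after the baseline run. Global accuracy is slow, however. A region of fixed size requires $1-\alpha$ to be at least of order $1/\log J$, and our bound on the discount bias per observation is of order $1-\alpha$.

Tan et al. also define a before-resampling estimate, which they prefer in practice. Proposition S1 shows that it is consistent when $\mathcal K_\theta(1)<\lambda$. We have not determined its limit outside that region, and it need not be $\mathcal R_\lambda$. Systematic resampling, unbounded measurement models, and the local regime with $H$ comparable to $J$ are also not covered.

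# Supporting Materials

The constants $C,c>0$ may change from line to line. They depend only on $\Theta$ and the bounds in (B1) and (B2).

## S1 Forgetting and the Population Surface

Put $\kappa=\kappa_0^{1/4}$. For a function $f$ of $\omega_{1:s}$, let $\mathrm{var}_rf$ be its largest change between arguments whose last $r$ coordinates agree. Define
$$
\|f\|_\kappa=\sup|f|+\sup_{r\ge0}\kappa^{-r}\mathrm{var}_rf .
$$
Taking a geometric mean of two bounds on $\mathrm{var}_rf$ shows that
$$
\sup|f|\le x\le C\ \text{ and }\ \mathrm{var}_rf\le C\kappa^{2r}\ \text{for all }r
\quad\Longrightarrow\quad\|f\|_\kappa\le C\sqrt x. \tag{2}
$$

Write $\theta=\phi+\delta\nu$ with $\|\nu\|=1$, and put
$$
v_{m,s}=\int_0^1\nu^{\mathsf T}\nabla\gamma_{m,s}^{\phi+x\delta\nu}\,dx,\qquad v_s=v_{1,s},
$$
so that $u_s=\delta v_s$. The difference $\gamma^\theta_{m',s}-\gamma^\theta_{m,s}$ has a bounded Hessian. By (B2), a Taylor expansion with step of order $\kappa^{2(s-m)}$ bounds its gradient by $C\kappa^{2(s-m)}$. Now compare two seed sequences with a restart at the beginning of their common final segment. This gives $\mathrm{var}_r\le C\kappa^{2r}$ for both $\gamma_{m,s}^\theta$ and $v_{m,s}$. Their norms are therefore bounded, and (2) gives
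$$
\|\gamma_{m',s}^\theta-\gamma_{m,s}^\theta\|_\kappa+\|v_{m',s}-v_{m,s}\|_\kappa\le C\kappa^{s-m},\qquad m'\le m\le s. \tag{3}
$$
Also by (2), $v_s$ is uniformly Hölder continuous of order $1/2$ in $(\delta,\nu)$, in this norm.

For functions $V_s(\omega_{1:s})$ with $\|V_s\|_\kappa\le C$, let $\mu_V$ be the probability measure with density proportional to $\exp\sum_{s\le n}V_s$. The definition of the norm gives the following distortion bound:
$$
\text{changing }\omega_{1:m}\text{ changes }\textstyle\sum_{s>m+r}V_s\text{ by at most }C\kappa^r. \tag{4}
$$

**Lemma S1 (Stability of Tilted Posteriors).** *Let $V_s,V_s',f_s,f_s'$ be functions of $\omega_{1:s}$ with norms at most $C$. There is $\varrho<1$ such that:*

*(a)* $\mathrm{Var}_{\mu_V}(\sum_sf_s)\le C\sum_s\|f_s\|_\kappa^2$.

*(b)* $|\mu_V(f_n)-\mu_{V'}(f_n)|\le C\sum_s\varrho^{n-s}\|V_s-V_s'\|_\kappa$.

*(c)* $|\mathrm{Var}_{\mu_V}(\sum_sf_s)-\mathrm{Var}_{\mu_{V'}}(\sum_sf_s')|\le C\sum_s(\|V_s-V_s'\|_\kappa+\|f_s-f_s'\|_\kappa)$.

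*Proof.* We use the coupling method of Bressaud et al. (1999).

*Step 1: backward coupling.* Fix two values of $\omega_{m+1:n}$. Generate $\omega_m,\omega_{m-1},\dots,\omega_1$ under the two conditional laws by successive maximal couplings. If the last $r$ pairs of draws agreed, (4) puts the ratio of the next two conditional densities between $e^{-C\kappa^r}$ and $e^{C\kappa^r}$. The next pair then agrees with probability at least $e^{-C\kappa^r}$.

Given the past, a new run of agreements therefore never ends with probability at least $c$. It ends after exactly $r$ agreements with probability at most $C\kappa^r$. For $z>1$ close to one, the sum over $r$ of $z^{r+1}$ times the latter probability is at most
$$
1-c+\sum_{r\ge0}C\kappa^r(z^{r+1}-1)<1 .
$$
Summing over the number of runs gives $\mathbb Ez^T\le C$, where $T$ counts the draws up to the last disagreement. Hence, if $|f|\le1$ and $f$ depends on $\omega_{1:s}$ with $s\le m$, the oscillation of $\mu_V(f\mid\omega_{m+1:n})$ is at most $Cz^{-(m-s)}$.

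*Step 2: cumulants.* Let $s'\ge s$ and $|f'|\le C$. Suppose that changing $\omega_{1:m}$ changes $f'$ by at most $C\kappa^{s'-m}$, for every $m\le s'$. Take $m=\lfloor(s+s')/2\rfloor$ and approximate $f'$ by a function of $\omega_{m+1:n}$. Step 1 gives $|\mathrm{Cov}(f,f')|\le C\varrho^{2(s'-s)}$ for some $\varrho<1$.

For three centered functions at times $s_1\le s_2\le s_3$, the third cumulant is a covariance across either gap. Using the larger gap bounds it by $C\varrho^{s_3-s_1}$ times the product of the norms.

*Step 3: interpolation.* Summing covariances proves (a), and also (c) when $V=V'$. Along the segment from $V$ to $V'$, the derivative of a mean is its covariance with $\sum_s(V_s'-V_s)$. The derivative of a variance is the corresponding third cumulant. Summing the bounds from Step 2 proves (b) and (c). ∎

Write $\Psi_b(t)=\log\rho_b(\exp\{t\sum_{s\le b}u_s\})$.

**Lemma S2 (Population Limits).** *Assume (B1) and (B2), and for (b) and (c) also (B3).*

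*(a) The sum $\sum_{n\le N}\{\Lambda_n(1)-\Lambda_{n-1}(\alpha)\}$ differs from $\Delta(\theta)$ by at most $CN\delta(1-\alpha)$.*

*(b) The limits $\psi_\theta$ and $M$ exist, and as $b\to\infty$,*
$$
\mathbb E\sup_{\theta\ne\phi,\,|t|\le2}\Big\{|\Psi_b(t)/b-\psi_\theta(t)|+\delta^{-2}|\Psi_b''(t)/b-\psi_\theta''(t)|\Big\}\to0 .
$$
*On $[-2,2]$, $\psi_\theta''/\delta^2$ is uniformly bounded and Lipschitz, and $\psi_\theta''=\sigma^2+O(\delta^{5/2})$.*

*(c) If $H=(1-\alpha)^{-1}\to\infty$ and $n/H\to\infty$, then*
$$
\mathbb E\sup_{\theta\ne\phi,\,0\le t\le2}\delta^{-2}\big|\Lambda_n''(t)/H-F_\theta''(t)\big|\to0 .
$$

*Proof.* *Step 1: discount bias.* Put $V_s=\gamma_s^\phi+\alpha^{n-s}u_s$ for $s<n$, and $V_n=0$. Writing $\ell_n$ for the $n$th conditional log-likelihood, we have
$$
\ell_n(\phi)+\Lambda_n(1)-\Lambda_{n-1}(\alpha)=\log\mu_V(e^{\gamma_n^\theta}). \tag{5}
$$
Replacing $V_s$ by $\gamma_s^\theta$ for $s<n$ turns the right side into $\ell_n(\theta)$. It changes $V_s$ by at most $C\delta(1-\alpha)(n-s)$ in norm. By Lemma S1(b), (5) is within $C\delta(1-\alpha)$ of $\ell_n(\theta)$, which proves (a).

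*Step 2: constant weights.* We use Kingman's (1968) theorem in the following form. If $T$ is an ergodic measure-preserving shift, $|Z_b|\le Cb$, and $Z_{b+b'}\le Z_b+Z_{b'}\circ T^b+C$, then $Z_b/b$ converges almost surely to a constant.

We have $\Psi_b''(t)/\delta^2=\mathrm{Var}_{\mu_V}(\sum_{s\le b}v_s)$, where now $V_s=\gamma_s^\phi+t\delta v_s$. This variance is also defined at $\delta=0$. In a system of length $b+b'$, a restart at $b+1$ makes the two blocks independent. By (3) and Lemma S1(c), the restart changes the variance by at most $C$. By (3), it also changes $\Psi_{b+b'}(t)$ by at most $C$. Kingman's theorem thus applies to both quantities.

After division by $b$, both are bounded and equicontinuous in $(\delta,\nu,t)$, uniformly in $b$ and the data. For the variance, Lemma S1(c) gives Hölder order $1/2$ in $(\delta,\nu)$ and a Lipschitz bound in $t$. The convergence is therefore uniform, almost surely and in mean. Uniform convergence of the functions and their second derivatives identifies the second limit as $\psi_\theta''/\delta^2$. At $\delta=0$, the limit defines $\nu^{\mathsf T}M\nu$. This proves (b).

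*Step 3: discounted weights.* Here
$$
\Lambda_n''(t)/\delta^2=\mathrm{Var}_{\mu_V}\Big(\sum_s\alpha^{n-s}v_s\Big),\qquad V_s=\gamma_s^\phi+t\alpha^{n-s}u_s .
$$
Fix $A$ and $b$, and put $I=\lceil AH/b\rceil$. For $0\le i<I$, block $i$ consists of the times $n-(i+1)b<s\le n-ib$. Restart at the beginning of every block. Replace $\alpha^{n-s}$ by $\alpha^{ib}$ on block $i$, and by zero before the blocks. By Lemma S1(c), the variance changes by at most $C(I+b+He^{-A})$. It becomes
$$
\delta^{-2}\sum_{i<I}\alpha^{2ib}\,\Psi_{b,i}''(t\alpha^{ib}),
$$
where $\Psi_{b,i}$ uses the data in block $i$.

By (b) and stationarity, replacing $\Psi_{b,i}''$ by $b\psi_\theta''$ has expected supremum error at most $Ib\,\epsilon_b$, with $\epsilon_b\to0$. After division by $H$, we obtain a Riemann sum for $\delta^{-2}\int_0^Ae^{-2x}\psi_\theta''(te^{-x})\,dx$. Since $F_\theta(t)=\int_0^\infty\psi_\theta(te^{-x})\,dx$, we have
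$$
F_\theta''(t)=\int_0^\infty e^{-2x}\psi_\theta''(te^{-x})\,dx. \tag{6}
$$
Let $H\to\infty$, then $b\to\infty$, and then $A\to\infty$. ∎

## S2 Particle Estimates on a Window

Let $\eta_p^J$ be the empirical measure of the seed histories of the prediction particles at time $p$. Let $\mathcal F_p$ be the history of the filter up to that point, and put $g_p=e^{\gamma_p^\phi}$. At time zero, use $J$ empty histories and $g_0=1$. Given $\mathcal F_p$, the next $J$ particles are independent. Each selects a parent with probability proportional to $g_p$ and appends a fresh seed.

The population counterpart $\eta_p$ is $\rho_{p-1}$ with a fresh seed appended. Thus $\rho_n^J$ and $\rho_n$ are marginals of $\eta_{n+1}^J$ and $\eta_{n+1}$.

Fix a window $0\le m<n$ of length $k=n-m\le J$. For $m\le p\le n$, define
$$
Q_pf=P\Big(f\prod_{s=p}^{n-1}g_s\ \Big|\ \omega_{1:p}\Big),\qquad
\Gamma_p(f)=\frac{\eta_p^J(Q_pf)\prod_{s=m}^{p-1}\eta_s^J(g_s)}{\eta_m^J(Q_m1)} .
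$$
Write
$$
W_p=\Gamma_p(1),\qquad\tilde\eta=\Gamma_m,\qquad\mathcal G=\{1/2\le W_p\le2\text{ for }m\le p\le n\}.
$$
Then $W_m=1$ and $\eta_n^J=\Gamma_n/W_n$. Call $f>0$ *regular* for the window if changing $\omega_{1:m}$ changes $f$ by a factor of at most $C$.

**Lemma S3 (Window Bounds).** *The following hold conditionally on $\mathcal F_m$, for each particle $i$ at time $m$.*

*(a) $\mathbb P(\mathcal G^c)\le Ck/J$. For $f\ge0$, $\mathbb P\{\eta_n^J(f)>e^x\tilde\eta(f)\}\le Ce^{-x/2}$.*

*(b) For $0\le f\le1$, $\mathbb E[\{\Gamma_n(f)-\tilde\eta(f)\}^2\mathbf 1_{\mathcal G}]\le Ck\,\tilde\eta(f)/J$.*

*(c) For regular $f$, $c\eta_n(f)\le\tilde\eta(f)\le C\eta_n(f)$. If $T_i$ is the sum of $f$ over the descendants of $i$ at time $n$, then $\mathbb E(T_i\mathbf 1_{\mathcal G})\le C\eta_n(f)$.*

*(d) If $k\log(k+1)\le J$, the probability that $\mathcal G$ occurs and $i$ has a descendant at time $n$ is at most $C/k$.*

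The martingale $\Gamma_p$ is standard (Del Moral, 2004). Part (d) is an analog of Kolmogorov's survival estimate for critical branching processes. Jacob et al. (2015) give related bounds on the size of the ancestral tree.

*Proof.* *Step 1: martingales.* By (4), $\sup Q_p1\le C_0\inf Q_p1$ for a constant $C_0$. Let $\mu$ be the law of one particle at time $p+1$, given $\mathcal F_p$. Since $\mu(Q_{p+1}f)=\eta_p^J(Q_pf)/\eta_p^J(g_p)$,
$$
\Gamma_{p+1}(f)=W_p\frac{\eta_{p+1}^J(Q_{p+1}f)}{\mu(Q_{p+1}1)},\qquad
\Gamma_p(f)=W_p\frac{\mu(Q_{p+1}f)}{\mu(Q_{p+1}1)}. \tag{7}
$$
Hence $\Gamma_p(f)$ is a martingale. This remains true if $f$ is multiplied by the indicator $\chi_i$ of descent from $i$.

The ratio $W_{p+1}/W_p$ averages $J$ conditionally independent variables with mean one and values in $[1/C_0,C_0]$. Its conditional moments of orders $2$ and $-1$ are at most $1+C/J$. For the latter, use $1/x=2-x+(x-1)^2/x$. Thus $\mathrm{Var}(W_n)\le Ck/J$ and $\mathbb EW_n^{-1}\le C$. Doob's inequality gives the first part of (a). Markov's inequality for $\Gamma_n(f)$ and $W_n^{-1}$ gives the second.

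For $0\le f\le1$, (7) bounds the conditional variance of an increment by $C_0W_p\Gamma_p(f)/J$. Stopping when $W_p$ first exceeds $2$ and summing proves (b).

*Step 2: regular functions.* By (4), the function $Q_mf/Q_m1=\eta_n(f\mid\omega_{1:m})$ varies by a bounded factor. Both $\tilde\eta(f)$ and $\eta_n(f)$ are averages of it. On $\mathcal G$, we have $T_i\le2J\Gamma_n(\chi_if)$. The mean of the right side is $2J\Gamma_m(\chi_if)\le2C_0\sup(Q_mf/Q_m1)$. This proves (c).

*Step 3: survival.* Put $Z_p=J\Gamma_p(\chi_i)$, so that $\mathbb EZ_p=Z_m\le C_0$. By (7), $Z_{p+1}$ is a sum of $J$ conditionally independent copies of a variable $\zeta$ with mean $Z_p/J$. When $W_p\ge1/2$, either $\zeta=0$ or $\zeta\ge c_0=1/(2C_0)$. Put
$$
a_p=\{1+c_0(n-p)/2\}^{-1}.
$$
The inequality $1-e^{-x}\le x/(1+x/2)$ then gives $1-e^{-a_{p+1}\zeta}\le a_p\zeta$.

For $0\le x\le J$,
$$
1-(1-x/J)^J\le1-e^{-x}+x^2e^{-x}/J\le1-e^{-x}+x/J .
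$$
Apply this with $x=J\,\mathbb E(1-e^{-a_{p+1}\zeta}\mid\mathcal F_p)\le a_pZ_p$. When $W_p\ge1/2$, we obtain
$$
\mathbb E(1-e^{-a_{p+1}Z_{p+1}}\mid\mathcal F_p)\le1-e^{-a_pZ_p}+a_pZ_p/J .
$$
Multiply by the indicator that $W_m,\dots,W_p\ge1/2$, take expectations, and iterate:
$$
\mathbb E\{(1-e^{-Z_n})\mathbf 1_{\mathcal G}\}\le C_0a_m+\frac{C_0}J\sum_{p=m}^{n-1}a_p\le\frac Ck+\frac{C\log(k+1)}J .
$$
Survival on $\mathcal G$ implies $Z_n\ge c_0$, which proves (d). ∎

## S3 Proof of Theorem 3 (Freezing on the Particle Genealogy)

We allow $n$ and the observations to vary arbitrarily with $J$, which gives the stated uniformity. Adding a constant to $U_n$ changes $\hat\Lambda_n$ and $\Lambda_n^{[L]}$ equally. We may therefore center every $u_s$ under $\rho_n$. Dropping the index $n$, we have $\Lambda(0)=\Lambda'(0)=0$. Lemma S1(a) gives
$$
0\le\Lambda''\le CS\quad\text{on }[-2,2]. \tag{8}
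$$
Note that $H\to\infty$ and $L\ge\varepsilon\log J\to\infty$.

*Step 1: moment bounds.* Put $k=\lceil H\log H\rceil$, and use the window from $(n-k)_+$ to $n+1$. If $H=N$, the window starts at zero. Otherwise $H\alpha^k\le1$. In both cases, changing the seeds up to the start of the window changes $U$ by at most $C$. Hence $e^{tU}$ is regular, and Lemma S3(a),(c) gives
$$
\mathbb P\{\hat\Lambda(t)>\Lambda(t)+x\}\le Ce^{-x/2},\qquad|t|\le2. \tag{9}
$$
For $t>0$, convexity gives $\hat\Lambda(t)\ge-t\sqrt S\,\hat\Lambda(-1/\sqrt S)$. Also $\Lambda(-1/\sqrt S)\le C$ by (8). Therefore
$$
\mathbb E\{\hat\Lambda(t)_-\}^2\le CS,\qquad\mathbb E\hat\Lambda(t)^2\le CS^2. \tag{10}
$$
By uniform integrability, it is enough to prove that the error is $o_{\mathbb P}(S)$.

*Step 2: changing $L$.* We claim that, for $L'\ge0$,
$$
|L'-L|=o(S+L)\quad\Longrightarrow\quad\Lambda^{[L']}(t)=\Lambda^{[L]}(t)+o(S). \tag{11}
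$$
Along a subsequence with $L/S\to\infty$, both terms eventually equal $\Lambda(t)$, because $K(2)\le CS$. Along a subsequence with $L/S$ bounded, $z=|L'-L|=o(S)$. The map $L\mapsto\Lambda^{[L]}(t)$ is concave and nondecreasing, and it vanishes at zero. The difference is thus at most $\Lambda^{[z]}(t)$. Taking $\tau=\min(t,\sqrt{z/S})$ bounds this by $C\sqrt{Sz}$, which proves (11).

*Step 3: lower bound.* Put $z=(S+L)^{2/3}$ and $L'=(L-z)_+$. If $L'=0$, the lower bound follows from (10) and (11). Otherwise, let $\tau$ be the largest point of $[0,t]$ with $K(\tau)\le L'$. Then $\Lambda^{[L']}(t)=t\Lambda'(\tau)-K(\tau)$. The function
$$
f=\exp\{-2|U-\Lambda'(\tau)|\}
$$
is regular for the window of Step 1. It satisfies $f\le1$ and $e^{tU}\ge e^{t\Lambda'(\tau)}f$.

Under the probability measure $e^{\tau U-\Lambda(\tau)}\rho_n$, the variable $U$ has mean $\Lambda'(\tau)$ and variance at most $CS$. Changing to this measure and applying Jensen's inequality gives
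$$
\rho_n(f)\ge\exp\{-K(\tau)-C\sqrt S\}.
$$
Consequently,
$$
J\rho_n(f)/(k+1)\ge c\exp\{z-C\sqrt S-\log\log H\}\to\infty ,
$$
where we used $\log H\le L/\varepsilon$. Lemma S3(a)–(c) and Chebyshev's inequality show that $\rho_n^J(f)\ge c\rho_n(f)$ with probability tending to one. On that event,
$$
\hat\Lambda(t)\ge\Lambda^{[L']}(t)-C\sqrt S .
$$
Now apply (11).

*Step 4: upper bound.* Put $b=\lceil H/L\rceil$, so that $b\delta^2=o(S)$. If $n\le b$, then $\Lambda(t)\le Cb\delta^2$, and (9) suffices. Otherwise put $m=n-b$. Write $U=U^{\rm old}+U^{\rm new}$, where $U^{\rm old}$ contains the terms with $s\le m$.

Use the window from $m$ to $n+1$. By (4), $e^{tU^{\rm new}}$ is regular. By Lemma S1(a) and the centering, $\rho_n(e^{tU^{\rm new}})\le e^{Cb\delta^2}$. Let $T_i$ be the sum of $e^{tU^{\rm new}}$ over the descendants of particle $i$ at time $m$. Then
$$
e^{\hat\Lambda(t)}=\frac1J\sum_ie^{tU_i^{\rm old}}T_i .
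$$
For $0<\tau\le t$, put $\beta=\tau/t$. Hölder's inequality and Lemma S3(c),(d) give
$$
\mathbb E(T_i^\beta\mathbf 1_{\mathcal G}\mid\mathcal F_m)
\le\mathbb P(T_i>0,\mathcal G\mid\mathcal F_m)^{1-\beta}\,\mathbb E(T_i\mathbf 1_{\mathcal G}\mid\mathcal F_m)^\beta
\le Cb^{\beta-1}e^{Cb\delta^2}.
$$
Since $x\mapsto x^\beta$ is subadditive,
$$
\mathbb E\big(e^{\beta\hat\Lambda(t)}\mathbf 1_{\mathcal G}\mid\mathcal F_m\big)
\le C(J/b)^{1-\beta}e^{Cb\delta^2}\,\eta_m^J(e^{\tau U^{\rm old}}). \tag{12}
$$

Lemma S3(a),(c), on the window from $(m-k)_+$ to $m$, bounds the last factor by $O_{\mathbb P}(1)\,\eta_m(e^{\tau U^{\rm old}})$. The marginal of $\rho_n$ on $\omega_{1:m}$ has density at least $1/C_0$ relative to $\eta_m$. Regularity and Jensen's inequality give
$$
\rho_n(e^{\tau U^{\rm new}}\mid\omega_{1:m})\ge c\rho_n(e^{\tau U^{\rm new}})\ge c .
$$
Together, these two facts give $\eta_m(e^{\tau U^{\rm old}})\le Ce^{\Lambda(\tau)}$.

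Put $z'=Cb\delta^2+\sqrt S$ and $L''=\log(J/b)+z'$. Apply Markov's inequality to (12). For any deterministic choice of $\tau$, with probability tending to one,
$$
\hat\Lambda(t)\le\frac t\tau\{\Lambda(\tau)+L''\}-L''+z' .
$$
Choosing the minimizing $\tau$ gives $\hat\Lambda(t)\le\Lambda^{[L'']}(t)+z'$. Finally, $z'=o(S)$ and $|L''-L|\le\log L+z'$, so (11) completes the proof. ∎

## S4 Proofs of Theorems 1 and 2 and Their Corollaries

*Step 1: the deficit.* Define
$$
\mathcal D(\Lambda,L)=\Lambda'(1)-(\Lambda^{[L]})'(1)
=\Big\{\Lambda'(1)-\inf_{0<\tau\le1}\frac{\Lambda(\tau)+L}\tau\Big\}_+ .
$$
This is unchanged when a linear function is added to $\Lambda$. It also satisfies $\mathcal D(\Lambda,L)/H=\mathcal D(\Lambda/H,L/H)$. If $\Lambda$ and $\tilde\Lambda$ have the same slope at zero, the infimum formulas give, for $0<t\le2$,
$$
\max\big\{|\mathcal D(\Lambda,L)-\mathcal D(\tilde\Lambda,L)|,\ |\Lambda^{[L]}(t)-\tilde\Lambda^{[L]}(t)|\big\}
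\le2\sup_{[0,2]}|\Lambda''-\tilde\Lambda''|. \tag{13}
$$

*Step 2: from weights to increments.* Suppose that the conditions of Theorem 3 hold and that $N/H\to\infty$. Then $H=(1-\alpha)^{-1}$. Fix $x\in(0,1)$. Once $1-\alpha\le x$, convexity gives
$$
\frac{\hat\Lambda_n(1)-\hat\Lambda_n(1-x)}x\le H\{\hat\Lambda_n(1)-\hat\Lambda_n(\alpha)\}\le\frac{\hat\Lambda_n(1+x)-\hat\Lambda_n(1)}x .
$$
The derivative of $\Lambda_n^{[L]}$ is Lipschitz with constant $CS$. Hence
$$
\big|H\{\hat\Lambda_n(1)-\hat\Lambda_n(\alpha)\}-(\Lambda_n^{[L]})'(1)\big|
\le CSx+\frac2x\max_{t\in\{1-x,1,1+x\}}|\hat\Lambda_n(t)-\Lambda_n^{[L]}(t)|. \tag{14}
$$
Apply Theorem 3 and then let $x\downarrow0$. The left side has mean $o(S)$, uniformly in $n$ and the data.

We also have $H\{\Lambda_n(1)-\Lambda_n(\alpha)\}=\Lambda_n'(1)+O(\delta^2)$ by (8). By (8) and (10), $\mathbb E|\hat\Lambda_N(1)-\Lambda_N(1)|\le CS=o(N\delta^2)$. The error in Lemma S2(a) is $O(N\delta/H)=o(N\delta^2)$. Subtracting the population version of (1) therefore gives, in mean,
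$$
\hat\Delta(\theta)-\Delta(\theta)=-\sum_{n<N}\mathcal D(\Lambda_n/H,L/H)+o(N\delta^2).
$$
Use Lemma S2(c) and (13) for $n\ge\sqrt{NH}$. Each of the $o(N)$ remaining terms is $O(\delta^2)$. We conclude that
$$
\mathbb E\Big|\frac{\hat\Delta(\theta)-\Delta(\theta)}N+\mathcal D(F_\theta,L/H)\Big|=o(\delta^2). \tag{15}
$$

*Step 3: Theorem 2 and Corollary 1.* By (6) and Lemma S2(b), $F_\theta''=\sigma^2/2+o(\delta^2)$. For the function $\sigma^2t^2/4$ at level $L/H$, the tangent begins at $t=r_\alpha/\sigma$. Its deficit is $\sigma(\sigma-r_\alpha)_+/2$. Equations (13) and (15) prove Theorem 2(a).

For $\alpha=1$, we have $\Lambda_N=\Psi_N$ and $\hat\Delta-\Delta=\hat\Lambda_N(1)-\Lambda_N(1)$. By Theorem 3, Lemma S2(b) and (13), this is within $o(N\delta^2)$ of $\Lambda^{[L]}(1)-\Lambda(1)$ for $\Lambda(t)=N\sigma^2t^2/2$. That difference equals $-(\sqrt N\sigma-\sqrt{2L})_+^2/2$, which proves (b).

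For Corollary 1, we have $S=O(L)$ and
$$
\log(\mathrm{ESS}_n/H)=L+2\hat\Lambda_n(1)-\hat\Lambda_n(2).
$$
Linear parts cancel in this expression. By Theorem 3, Lemma S2(c) and (13), we may replace $\hat\Lambda_n(t)/L$ by $x^2t^2$ when $xt\le1$, and by $2xt-1$ otherwise. Substitution gives the result.

*Step 4: Theorem 1 for $\lambda>0$.* Here $H\to\infty$, $H=O(\log J)$, $N/H\to\infty$ and $L/H\to\lambda$. By (B1), $U_n/H$ is uniformly Lipschitz in $\theta$. So are $\hat\Lambda_n(t)/H$ and $\Lambda_n^{[L]}(t)/H$. Applying Theorem 3 on a finite net in $\Theta$ gives
$$
\mathbb E\sup_\theta|\hat\Lambda_n(t)-\Lambda_n^{[L]}(t)|=o(H).
$$
Inequality (14) is pathwise, the terminal terms are bounded by $CH$, and Lemma S2 is uniform in $\theta$. Thus (15) holds with a supremum inside the expectation and with right side $o(1)$.

By (6), $\mathcal K_\theta(t)=\int_0^t\tau F_\theta''(\tau)\,d\tau\le C\delta^2t^2$. For finite $\lambda$, the infimum defining $\mathcal D(F_\theta,\lambda)$ is therefore attained at some $\tau\ge\min(1,c\sqrt\lambda)$. Hence $\mathcal D(F_\theta,L/H)\to\mathcal D(F_\theta,\lambda)$ uniformly in $\theta$. For $\lambda=\infty$, the deficit is eventually zero for all $\theta$. Finally, $\Delta(\theta)/N=\Psi_N(1)/N$ converges uniformly to $\psi_\theta(1)=F_\theta'(1)$, and
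$$
F_\theta'(1)-\mathcal D(F_\theta,\lambda)=F_\theta'(t^*)=\mathcal R_\lambda(\theta).
$$

*Step 5: Theorem 1 for $\lambda=0$.* Now $H/\log J\to\infty$. Choose a block length $b$ with $b/\log J\to\infty$ and $b=o\{\min(H,J)\}$. Put $q=\psi_\theta'(0)$. Let $Z_i$ be the largest value of
$$
\Big|\sum_{(i-1)b<s\le ib}(u_s-q)\Big|
$$
among the filtered particles at time $ib$.

For $0<t\le1$, the exponentials of $\pm t$ times this sum are regular for the window from $(i-1)b$ to $ib+1$. A restart shows that their log posterior means are $\Psi_b(\pm t)\mp tbq+O(1)$, evaluated on the data of the block. A maximum is at most $J$ times an empirical mean. Lemmas S3(a),(c) and S2(b) therefore give
$$
t\,\mathbb EZ_i\le\log J+C+Cbt^2+o(b).
$$
Dividing by $tb$ and then letting $t\downarrow0$ shows that $\mathbb EZ_i=o(b)$, uniformly in $i$. The function $q$ is Lipschitz in $\theta$, because $|\psi_\theta(t)-\psi_{\theta'}(t)|\le C|t|\,\|\theta-\theta'\|$. Hence $Z_i/b$ is also Lipschitz, and a finite net gives $\mathbb E\sup_\theta Z_i=o(b)$.

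Replace $\alpha^{n-s}$ by $\alpha^{n-ib}$ on each complete block, and discard the last incomplete block. Every lineage at time $n$ then satisfies
$$
\Big|U_n-q\sum_{s\le n}\alpha^{n-s}\Big|\le\sum_{ib\le n}\alpha^{n-ib}Z_i+Cb .
$$
Put $c_n=1-\alpha$ for $n<N$, and $c_N=1$. Since $\hat\Lambda_n'(t)$ is a weighted mean of $U_n$, the $n$th term on the right of (1) lies between $c_n\min_jU_{n,j}$ and $c_n\max_jU_{n,j}$. Also $\sum_{n=s}^Nc_n\alpha^{n-s}=1$ and $\sum_nc_n\le2N/H$. It follows that
$$
|\hat\Delta(\theta)-Nq|\le\sum_iZ_i+CbN/H .
$$
The expected supremum of the right side is $o(N)$.

*Step 6: the remaining claims.* When $\lambda=0$, $F_\theta$ is linear on $[0,t^*]$, so $\mathcal R_0=\psi_\theta'(0)$. Convexity gives $\mathcal R_0\le\mathcal R_\lambda\le\psi_\theta(1)$. If $\mathcal K_\theta(1)\le\lambda$, then $t^*=1$. Otherwise,
$$
\psi_\theta(1)-\mathcal R_\lambda(\theta)=\int_{t^*}^1F_\theta''(\tau)\,d\tau\ge\int_{t^*}^1\tau F_\theta''(\tau)\,d\tau=\mathcal K_\theta(1)-\lambda>0 .
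$$
This completes Theorem 1. For Corollary 2, uniform convergence gives
$$
\psi_{\hat\theta}(1)\ge\mathcal R_\lambda(\hat\theta)\ge\sup_\theta\mathcal R_\lambda(\theta)-o_{\mathbb P}(1)\ge\sup_{\mathcal K_\theta(1)\le\lambda}\psi_\theta(1)-o_{\mathbb P}(1).
$$
The first claim follows from $\mathcal K_\theta(1)\le C\delta^2$ and the uniform convergence of $\Delta/N$. The second follows because $\psi_\theta(1)$ is continuous on the compact set $\Theta$. ∎

## S5 The Before-Resampling Estimate

The before-resampling estimate is $\hat\ell^{B,\alpha}(\theta)=\sum_n\log\hat p_n$, where
$$
\hat p_n=\frac{\eta_n^J(fg)}{\eta_n^J(f)},\qquad f=e^{\alpha U_{n-1}-\Lambda_{n-1}(\alpha)},\qquad g=e^{\gamma_n^\theta}.
$$

**Proposition S1.** *In the setting of Theorem 1, fix $\theta$ with $\mathcal K_\theta(1)<\lambda$. Then $\mathbb E|\hat\ell^{B,\alpha}(\theta)-\ell(\theta)|=o(N)$.*

*Proof.* We have $\eta_n(f)=1$. The quantity $\log\eta_n(fg)$ equals (5), so it is within $C(1-\alpha)$ of $\ell_n(\theta)$. Since $\log\hat p_n$ is bounded and $N/H\to\infty$, it suffices to show that $\hat p_n-\eta_n(fg)\to0$ in probability when $n/H\to\infty$. Use the window from $m=(n-k)_+$ to $n$, with $k=\lceil H\log H\rceil$. As in Section S3, $f$ is regular.

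We truncate as in Chatterjee and Diaconis (2018). Under $f\eta_n$, the variable $\log f$ has variance $O(H)$. By Lemma S2(c), its mean is $H\mathcal K_\theta(1)+o_{\mathbb P}(H)$. Choose $a\in(\mathcal K_\theta(1),\lambda)$ and put $B=e^{aH}$. Then $kB/J\to0$, and $\eta_n\{f\min(1,f/B)\}\to0$ in probability.

The function $f\min(1,f/B)$ is regular and dominates $(f-B)_+$. By Lemma S3(c) and the martingale property, $(f-B)_+$ is negligible under both $\tilde\eta$ and $\Gamma_n$. Apply Lemma S3(b), after rescaling, to $\min(f,B)$ and $g\min(f,B)$. Since $c\le\tilde\eta(f)\le C$, we obtain
$$
\hat p_n-\tilde\eta(fg)/\tilde\eta(f)\to0\quad\text{in probability}.
$$

Both $\tilde\eta(fg)/\tilde\eta(f)$ and $\eta_n(fg)$ are averages of $\mu_V(g\mid\omega_{1:m})$, with $V$ as in (5). They coincide if $m=0$. Otherwise, by (2), changing $\omega_{1:m}$ changes $V_s$, as a function of $\omega_{m+1:s}$, by at most $C\kappa^{s-m}$ in norm. It changes $g$ by at most $C\kappa^k$. Lemma S1(b) bounds the oscillation of the conditional mean by
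$$
C\kappa^k+C\sum_{m<s\le n}\varrho^{n-s}\kappa^{s-m},
$$
which tends to zero. ∎
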